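# How Many Users Does Distributed K-means++ Need? Sharp Coverage Bounds in Every Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed K-means++, every user draws K seeds from its own data and a server merges them, so a population is visible to the server only if some user seeds it. We ask how reliably K-means++ can overlook one particular population. Consider K equally sized, well-separated populations in $\mathbb{R}^p$, with mean separation $r$ and variance $\sigma^2$, and let $\kappa=K\sigma^2/r^2$. We show that the worst-case probability of seeding a given population is $\Theta(\min\{1,\kappa^{-p/(2p+2)}\})$, with absolute constants and no restriction on the diameter of the data. For fixed $r/\sigma$, this is $K^{-1/4}$ on the line, $K^{-1/3}$ in the plane and $K^{-1/2}$ in high dimension. For large $\kappa$, we then prove that $\Theta(\kappa^{p/(2p+2)}\log(\kappa/\delta))$ users suffice to locate all populations with probability $1-\delta$, and are necessary for every server. Finally, a server that minimizes the K-means cost of the seeds needs a separation of $\Theta(K^{p/(6p+4)})$ cluster radii, however many users take part, although constant separation suffices for the same objective on the raw data.**

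***Index Terms*—clustering, distributed, client-server, K-means++, coverage probability, minimax bounds**

## I. Introduction

Center-based clustering methods, such as Lloyd's algorithm [1], move their centers locally, and may never recover a cluster that starts without one. The standard remedy is K-means++ [2]. It draws a first center, or *seed*, uniformly from the data. Each further seed is a data point $x$, drawn with probability proportional to $d(x,\mathcal C)^2$, where $\mathcal C$ is the set of earlier seeds. The rule favors clusters that have no seed yet, but a run of K draws can still miss some of them.

Distributed clustering methods have been observed to depend less on initialization than centralized ones [3]–[5]. Armacki and Kar [6] explain this through a scheme in which $m$ users run K-means++ independently and a server clusters the $mK$ seeds. If one user seeds population $k$ with probability $\pi_k$, then all users miss it with probability $(1-\pi_k)^m$. The strength of this explanation depends on how small $\pi_k$ can be, since the users face the same geometry and may all tend to miss the same population. The lower bound on $\pi_k$ in [6] is of order $r^2/D^2$, where $r$ and $D$ are the smallest and largest distances between population means. Without a bound on $D$, only the trivial estimate $\pi_k\ge1/K$ remains. We determine the true worst case and its consequences for the server.

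**Literature review.** Two lines of work are relevant.

*a) Distributed clustering:* Clustering the centers obtained from several subsamples goes back at least to [7]. In [5], users merge the K-means++ seeds of their neighborhood by running K-means on them. One-shot client-server methods with other local solvers are analyzed in [8], [9]. The closest work is [6], whose model we adopt. Its guarantee depends on $D$, and the two servers it discusses are guaranteed to work at separations of order $\sqrt{mK}$ and $mK$ cluster radii. It gives no lower bound on the number of users.

*b) Initialization guarantees:* The $\mathcal O(\log K)$ approximation ratio of [2] was sharpened in [10], [11] and determined exactly in [12]. Constant ratios are known with extra seeds [10], [13], [14] and, with constant probability, for a random number of seeds [15]. These results bound the total cost, to which one missed population may contribute very little. The event that a single run seeds every cluster is studied in [16], [17] under strong separation conditions. For instance, [16] requires that giving up one center increases the optimal cost by a large factor. On the instances of [18], [19], a run misses many clusters with high probability, but this does not say how often a fixed cluster is missed. We know of no earlier sharp bound on that probability.

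**Contributions.** Let $R$ bound the radii of the populations and $\sigma^2$ their average variance, and define

$$\kappa=\frac{K\sigma^2}{r^2},\qquad \gamma=\frac{p}{2p+2},\qquad M=\max\{1,\kappa\}^{\gamma}.\tag{1}$$

First, we show that the worst-case value of $\pi_k$ is $\Theta(1/M)$. Second, for large $\kappa$, we show that $\Theta(M\log(\kappa/\delta))$ users are necessary and sufficient for failure probability $\delta$, where necessity holds for arbitrary servers. Third, we show that the separation threshold of the K-means server is $r/R=\Theta(K^{p/(6p+4)})$. All constants are independent of the dimension, and we have not optimized them.

The main new tool is Lemma 2, which compares a population with its nearest neighbors. We borrow the accounting of wasted draws from [2], and the exponential-clock view of K-means++ from [10]. Absorbing draws in clusters that already have a seed is the mechanism of the lower bounds in [2], [18]. Our bound for arbitrary servers uses a hypercube of instances, as in Assouad's method [20].

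**Paper organization.** Section II states the model and Section III describes the servers. Section IV contains the results and proofs, and Section V concludes.

**Notation.** We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean norm, $e_1$ for the first basis vector and $d(x,\mathcal C)=\min_{c\in\mathcal C}\|x-c\|$. Samples and seeds are counted with multiplicity. The *cost* of a set of points is the sum of $d(x,\mathcal C)^2$ over it, and its *scatter* is the sum of squared distances to its own average. Logarithms are natural.

## II. Problem Setup

There are $K\ge2$ populations $P_1,\dots,P_K$ on $\mathbb R^p$, with means $\mu_1,\dots,\mu_K$, and $m$ users connected to a server.

**Assumption 1.** *For some $0<\sigma\le R$, samples $x\sim P_k$ satisfy $\|x-\mu_k\|\le R$ almost surely for all $k\in[K]$, and $\frac1K\sum_k\mathbb E_{x\sim P_k}\|x-\mu_k\|^2\le\sigma^2$.*

**Assumption 2.** *For some $r>4R$, we have $\|\mu_k-\mu_l\|\ge r$ whenever $k\neq l$.*

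Two samples are therefore within $2R<r/2$ of each other if they come from the same population, and more than $r/2$ apart otherwise. The main theorem of [6] also requires $r>4R$. We place no upper bound on the distances between means.

**Assumption 3.** *Every user holds $n\ge2$ samples from each population, and all samples are independent.*

The parameter $\kappa$ in (1) compares the total within-population cost, of order $nK\sigma^2$, with the cost $nr^2$ of missing one population. For fixed $r/\sigma$, it grows linearly in $K$.

## III. Proposed Method

The users act exactly as in [6]. At the server we use the farthest-first traversal of Gonzalez [21], which gives Algorithm 1.

---
**Algorithm 1** Distributed K-means++ with farthest-first merging

1: Each user independently draws K seeds by K-means++ on its data and sends them to the server;
2: The server takes any seed as the first representative;
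3: **for** $t=2,\dots,K$, it adds a seed farthest from the current representatives;
4: It assigns each seed to its nearest representative and **returns** the averages of the K groups.

---

We compare it with other servers using a weak notion of success, which makes the negative results stronger.

**Definition 1.** *A* server *is any, possibly randomized, map from the $m$ ordered lists of seeds to K points of $\mathbb R^p$. It* succeeds *if every $\mu_k$ is at distance less than $r/2$ from a returned point, and* fails *otherwise.*

**Definition 2.** *The* K-means server *returns K points that minimize the cost of the $mK$ seeds.*

Suppose that every population has a seed. By the observation after Assumption 2, step 3 always selects a seed from a new population, and step 4 groups the seeds by population. Hence Algorithm 1 returns a point within $R$ of each mean, and assigning samples to the nearest returned point labels all of them correctly.

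## IV. Theoretical Analysis

**Definition 3.** *A set of seeds* covers *population $k$ if it contains a sample from $P_k$. We denote by $\pi_k$ the probability that the K seeds of one user cover $k$.*

We first study one user, with data $\mathcal D=\cup_k\mathcal D_k$, in continuous time. The first seed is drawn uniformly at time 0. Afterwards, with $\mathcal C_t$ the seeds present at time $t$, each $x\in\mathcal D$ becomes a seed at rate $d(x,\mathcal C_t)^2/(nr^2)$. We let the process run indefinitely. Its first K seeds have the law of K-means++, and we write $\tau$ for the arrival time of the K-th. Population $k$ receives seeds at the nonincreasing rate

$$\lambda_k(t)=\frac1{nr^2}\sum_{x\in\mathcal D_k}d(x,\mathcal C_t)^2 .$$

Given the data, this is a finite Markov chain with at most $nK$ jumps. Thus, for any stopping time $S$, the expected number of seeds that $k$ receives during $(0,S]$ is $\mathbb E\int_0^S\lambda_k(t)\,dt$.

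Let $T_k$ be the time at which $k$ is first covered. Call a seed *wasted* if its population was already covered, and let $W(t)$ count the wasted seeds up to time $t$. Exactly $W(\tau)$ populations are uncovered at time $\tau$.

**Lemma 1.** *Under Assumptions 1-3, $\mathbb P(T_k>t)\le e^{-t/4}$ and $\mathbb E\,W(t)\le5\kappa t$ for all $t\ge0$.*

*Proof.* While $k$ is uncovered, its samples are more than $r/2$ from all seeds, so $\lambda_k\ge1/4$. This proves the first claim.

During that period, any $x,x'\in\mathcal D_k$ also satisfy $d(x,\mathcal C_t)\le d(x',\mathcal C_t)+2R\le2d(x',\mathcal C_t)$. Given the data, the first seed $c$ of population $k$ therefore equals any particular sample with probability at most $4/n$. If $\bar x_k$ and $V_k$ are the average and scatter of $\mathcal D_k$, then

$$nr^2\,\mathbb E\lambda_k(T_k)\le\mathbb E\big[V_k+n\|c-\bar x_k\|^2\big]\le5\,\mathbb EV_k .$$

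(The factor 5 holds even without separation [10].) After $T_k$, population $k$ receives wasted seeds at rate at most $\lambda_k(T_k)$. Since $\sum_k\mathbb EV_k\le nK\sigma^2$, the second claim follows. □

The next lemma rests on a dichotomy. If a run covers one of the $j$ populations nearest to $k$, then $k$ had a fair chance to be the first of them. If it covers none, it has wasted $j$ seeds. This takes time, during which $k$ is far from all seeds and has a high rate.

**Lemma 2.** *Let Assumptions 1-3 hold, and fix $k\in[K]$ and $1\le j<K$. Let $G$ consist of $j$ populations whose means are closest to $\mu_k$, including $k$ itself, and let $\rho_j=\min_{l\notin G}\|\mu_l-\mu_k\|$. Then*

$$\frac1{\pi_k}\le32j+\frac{80\,\kappa\,r^2}{j\rho_j^2}.$$

*Proof.* Let $T=\min_{l\in G}T_l$ and $S=\min\{T,\tau\}$. For $0\le t<T$ and $x\in\mathcal D_k$, we have $d(x,\mathcal C_t)\ge\rho_j-2R\ge\rho_j/2$. A sample $y$ of any population in $G$ satisfies $\|x-y\|\le\rho_j+2R\le3\rho_j/2$, so $d(y,\mathcal C_t)\le4d(x,\mathcal C_t)$. Hence, before time $T$,

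$$\lambda_k(t)\ge\frac{\rho_j^2}{4r^2},\qquad\sum_{l\in G}\lambda_l(t)\le16j\,\lambda_k(t).\tag{2}$$

At most one seed falls in $G$ during $[0,S]$. Therefore

$$q:=\mathbb P(T_k\le S)=\frac1K+\mathbb E\int_0^S\lambda_k(t)\,dt,$$

and $q\le\pi_k$. By (2),

$$\mathbb P(T\le\tau)=\frac jK+\mathbb E\int_0^S\sum_{l\in G}\lambda_l(t)\,dt\le16jq,\qquad\mathbb ES\le\frac{4r^2q}{\rho_j^2}.$$

If $T>\tau$, then $S=\tau$ and $W(\tau)\ge j$. In that case, for any fixed $t>0$, either $W(t)\ge j$ or $S>t$. Markov's inequality and Lemma 1 now give

$$1\le16jq+\frac{5\kappa t}{j}+\frac{4r^2q}{\rho_j^2\,t}.$$

Choosing $t=j/(10\kappa)$ and rearranging proves the claim. □

We next build instances on which Lemma 2 is tight. Suppose that $M\ge20$ and let $J=\lfloor M/10\rfloor$. Since $M^{2+2/p}=\kappa<K/16$,

$$J\ge\max\{2,M/15\},\qquad100J^{2+2/p}\le\kappa,\qquad K\ge1600J^2.\tag{3}$$

Consider the ball of radius $2rJ^{1/p}$ about the origin. It is covered by the balls of radius $2r$ around any maximal $2r$-separated subset, so by volume such a subset contains $J$ points $y_1,\dots,y_J$. Define $2J$ *sites*

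$$z_{k,b}=y_k+b\,re_1,\qquad k\in[J],\ b\in\{0,1\}.$$

Distances between distinct sites lie in $[r,5rJ^{1/p}]$.

The first $J$ populations, called the *core*, are point masses at $J$ distinct sites. The other populations are *remote*. The $l$-th of them is uniform on the two atoms $(lL\pm\sigma)e_1$, for $l\in[K-J]$. Assumptions 1 and 2 hold for large $L$. The core forms one *block*, and each remote population forms a block of its own.

The *record* of a user consists of its sample counts $n_l^\pm$ at the remote atoms and the ordered list of its seeds, named by their labels $(k,b)$ or $(l,\pm)$. Records range over a finite set that does not depend on $L$.

**Lemma 3.** *For any choice of core sites, the law of the record converges as $L\to\infty$. Under the limit law the following hold.*

*(i) The first $K-J+1$ seeds fall one in each block, in an order whose law depends only on $K$ and $J$. Each is uniform among the samples of its block.*

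*(ii) The remaining $J-1$ seeds, called* late, *follow the K-means++ rule with distances measured within blocks.*

*(iii) At a late draw, each core population has cost at most $Q=25nr^2J^{2/p}$. On an event determined by the counts, called* good *and of probability at least $1-1/(40J^2)$, the total cost at every late draw is at least $J^2Q$.*

*Proof.* Given the labels of the earlier seeds, $d(x,\mathcal C)^2/L^2$ tends to zero on every block that has a seed. On any other block it tends to a positive constant, determined by that block and the set of seeded blocks. This gives (i). Once all blocks have a seed and $L$ is large, the nearest seed to a sample lies in its own block. This gives (ii), and the bound $Q$ follows from the diameter of the set of sites.

The variables $Y_l=\min\{n_l^+,n_l^-\}/n$ are independent, lie in $[0,1/2]$, and satisfy

$$\mathbb EY_l\ge\frac{\mathbb E[n_l^+n_l^-]}{n^2}=\frac{n-1}{4n}\ge\frac18 .$$

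Since $J\le K/32$, their sum has mean at least $31K/256$ and variance at most $K/16$. Call the counts good if $\sum_lY_l\ge5K/64$. By Chebyshev's inequality and (3), this fails with probability at most $34/K\le1/(40J^2)$.

A remote population with exactly one seed has cost at least $4n\sigma^2Y_l$, and fewer than $J$ remote populations have a second seed. For good counts, the total cost is thus at least

$$4n\sigma^2\Big(\frac{5K}{64}-\frac J2\Big)\ge\frac{nr^2\kappa}4\ge J^2Q,$$

where the last step uses (3). □

We can now identify the worst-case coverage probability.

**Theorem 1.** *Under Assumptions 1-3, every $k\in[K]$ satisfies*

$$\pi_k\ge\frac1{336M}.$$

*Conversely, for all values of $K,p,n,r,R,\sigma$ allowed by the assumptions, there are populations satisfying them for which $\pi_1\le30/M$.*

Two remarks precede the proof.

**Remark 1.** *For fixed $r/\sigma$, the worst case is $\Theta(K^{-1/4})$ if $p=1$, $\Theta(K^{-1/3})$ if $p=2$, and $\Theta(K^{-1/2})$ if $p\ge\log K$. Its order depends on the variance rather than the radius, and more local data does not improve it.*

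**Remark 2.** *The bound of order $r^2/D^2$ in [6] vanishes as $D\to\infty$, and on the line it is always $\mathcal O(K^{-2})$. It can exceed ours when $D/r$ is small. Up to a constant, Theorem 1 is the best bound that does not involve $D$.*

*Proof of Theorem 1.* Let $j=\lceil5M\rceil\le6M$. If $j\ge K$, the first draw already gives $\pi_k\ge1/K\ge1/(6M)$. Otherwise, at least $j$ means lie within $\rho_j$ of $\mu_k$, and the open balls of radius $r/2$ around them are disjoint. Comparing volumes gives $j\le(1+2\rho_j/r)^p\le(3\rho_j/r)^p$. By Lemma 2 and $\kappa\le M^{2+2/p}$,

$$\frac1{\pi_k}\le32j+\frac{720\,\kappa}{j^{1+2/p}}\le192M+144M=336M.$$

The converse is trivial if $M<20$. Otherwise, use the construction with any core sites. By Lemma 3, for good counts a late draw selects population 1 with conditional probability at most $1/J^2$. Hence

$$\lim_{L\to\infty}\pi_1\le\frac1J+\frac{J-1}{J^2}+\frac1{40J^2}<\frac2J\le\frac{30}M,\tag{4}$$

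and any sufficiently large $L$ will do. □

A union bound over the populations would now introduce a factor $K$. The next lemma replaces it by $\mathcal O(\kappa)$.

**Lemma 4.** *Under Assumptions 1-3, $\sum_{k\in[K]}(1-\pi_k)^3\le90\kappa$.*

*Proof.* Fix $t>0$ and a set $H$ of $s$ populations. If $\tau\le t$, the run misses at most $W(t)$ populations. If $\tau>t$, every missed population has $T_k>t$. By Lemma 1,

$$\sum_{k\in H}(1-\pi_k)\le5\kappa t+se^{-t/4}\le5\kappa t+\frac{4s}{et}.$$

The minimum over $t$ is $\sqrt{80\kappa s/e}\le\sqrt{30\kappa s}$. So the $s$-th largest of the numbers $1-\pi_k$ is at most $\min\{1,\sqrt{30\kappa/s}\}$. The sum of their cubes is at most $\int_0^\infty\min\{1,(30\kappa/x)^{3/2}\}\,dx=90\kappa$. □

For fixed $K,p,n,r,R,\sigma$, let $F(m)$ be the minimax failure probability with $m$ users. The infimum is over all servers, and the supremum is over all populations satisfying the assumptions.

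**Theorem 2.** *Under Assumptions 1-3 and for $m\ge3$, Algorithm 1 fails with probability at most $91\kappa\,e^{-m/(336M)}$. If $M\ge20$, then for every $m\ge1$*

$$F(m)\ge\frac14\min\Big\{1,\ \frac M{15}\,e^{-90m/M}\Big\}.$$

*Consequently, for $M\ge20$ and $0<\delta<1/4$, the smallest $m$ with $F(m)\le\delta$ is*

$$\Theta\Big(\kappa^{\frac p{2p+2}}\log\frac\kappa\delta\Big).$$

**Remark 3.** *An uncovered population still affects the sampling probabilities of the other points, so a server could try to infer its location. The lower bound shows that this saves at most a constant factor in the number of users.*

**Remark 4.** *Independent seeds are much less efficient than adaptive ones. By Lemma 1 with $t=4\log(20K)$, a single run extended to $K+\mathcal O(\kappa\log K)$ seeds covers all populations with probability at least $0.9$. For fixed $r/\sigma$ this is $\mathcal O(K\log K)$ seeds. For $p\ge\log K$, independent users need $\Theta(K^{3/2}\log K)$ seeds in total in the worst case.*

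*Proof of Theorem 2.* Algorithm 1 can fail only if all users miss some population. By independence, Theorem 1 and Lemma 4, this has probability at most

$$\sum_k(1-\pi_k)^m\le90\kappa\,e^{-(m-3)/(336M)}\le91\kappa\,e^{-m/(336M)}.$$

For the lower bound, draw $\theta$ uniformly from $\{0,1\}^J$ and place core population $k$ at $z_{k,\theta_k}$. The open balls of radius $r/2$ around the sites and the remote means are disjoint. A successful output has one point in the ball of each true mean and no other points, so it determines $\theta$.

Let $\omega$ be the collection of the $m$ records, which determines the server's input, and let $\mathbb P^L_\theta$ be its law. Averaged over $\theta$, every server fails with probability at least

$$B_L=1-2^{-J}\sum_\omega\max_\theta\mathbb P_\theta^L(\omega).$$

The sum is finite, so $B_L$ converges to the corresponding quantity $B$ for the limit laws $\mathbb P_\theta$. Put $h=e^{-m/J}$. Since $J\ge M/15$, it suffices to prove

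$$B>\tfrac14\min\{1,Jh^6\}.\tag{5}$$

*Step 1: moving an uncovered population.* Call $\omega$ good if all users have good counts. Let $U(\omega)$ be the number of core populations that no user covers. Take a good $\omega$ with $\mathbb P_\theta(\omega)>0$, let $k$ be such a population, and obtain $\theta'$ from $\theta$ by flipping $\theta_k$.

The flip changes neither the probability of the counts nor that of the draws in Lemma 3(i). The probability of a late draw is the cost at the chosen location divided by the total cost. The flip leaves the numerator unchanged. It increases the denominator, which is at least $J^2Q$, by at most $Q$. Therefore

$$\mathbb P_{\theta'}(\omega)\ge(1+J^{-2})^{-m(J-1)}\,\mathbb P_\theta(\omega)\ge h\,\mathbb P_\theta(\omega).$$

Applying this to the $U(\omega)$ flips of a maximizing $\theta$ gives $\sum_\theta\mathbb P_\theta(\omega)\ge(1+hU(\omega))\max_\theta\mathbb P_\theta(\omega)$. Taking the expectation over both $\theta$ and $\omega$, we obtain

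$$B\ge\mathbb E\Big[\mathbf 1_{\{\omega\text{ good}\}}\frac{hU}{1+hU}\Big].\tag{6}$$

*Step 2: counting uncovered populations.* Condition on $\theta$ and on good counts. The first core seed of each user is uniform on the $J$ core populations. Each late draw selects core population $k$ with some conditional probability $a_k\le J^{-2}$.

We may therefore generate a late draw as follows. Draw an independent *mark*, equal to each $k\in[J]$ with probability $J^{-2}$ and empty otherwise. If the mark is $k$, select population $k$ with probability $J^2a_k$. In all remaining cases, select a remote sample with the appropriate conditional law.

Let $U'\le U$ count the core populations that are neither a first core seed nor a mark for any user. Using $1-x\ge e^{-2x}$ on $[0,1/2]$,

$$u:=\mathbb EU'=J(1-J^{-1})^m(1-J^{-2})^{m(J-1)}\ge Jh^4.$$

Since $1-2x\le(1-x)^2$, the $J$ indicators that make up $U'$ have nonpositive covariances, so $\mathbb E[U'^2]\le u+u^2$. By the Cauchy–Schwarz inequality,

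$$\mathbb E\frac{hU'}{1+hU'}\ge\frac{hu^2}{\mathbb E[U'(1+hU')]}\ge\frac{hu}{2+hu}\ge\frac13\min\{1,Jh^5\}.$$

*Step 3: conclusion.* By Lemma 3, $\omega$ is good with probability at least $e^{-m/(20J^2)}$. As $x\mapsto hx/(1+hx)$ is increasing, (6) yields

$$B\ge\tfrac13e^{-m/(20J^2)}\min\{1,Jh^5\}.$$

If $m\le J^2$, the exponential factor exceeds $0.95$. If $m>J^2$, it is at least $h$, and $Jh^5<1$. In both cases (5) holds.

The two bounds place the smallest $m$ with $F(m)\le\delta$ between $\frac M{90}\log\frac M{60\delta}$ and $\lceil336M\log\frac{91\kappa}\delta\rceil$. These have the same order, because $M/\delta>80$ and $\kappa^{1/4}\le M\le\kappa^{1/2}$. □

With enough users, every population is covered. The numbers of seeds per population can nevertheless remain very unequal, which matters to the K-means server. We quantify the effect with an elementary deterministic lemma.

**Lemma 5.** *Suppose that $\mu_1,\dots,\mu_K$ are pairwise at least $r>8R$ apart. For each $k$, let $A_k$ consist of $N_k\ge1$ points within distance $R$ of $\mu_k$. If $r^2\min_kN_k>8R^2\max_kN_k$, then the averages of $A_1,\dots,A_K$ are the only K centers that minimize the cost of $\cup_kA_k$.*

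*Proof.* Let $V_k\le N_kR^2$ be the scatter of $A_k$. The averages have cost at most $\sum_kV_k$. Take any K centers, and consider the disjoint open balls of radius $r/2$ around the $\mu_k$.

If ball $k$ contains no center, the cost of $A_k$ is at least $N_k(r/2-R)^2\ge V_k+N_kr^2/8$. If it contains two or more, the cost is at least $0\ge V_k-N_kR^2$.

Suppose it contains exactly one center $c$. If $\|c-\mu_k\|\le2R$, then $c$ is the nearest center to every point of $A_k$, since $3R<r/2-R$. Otherwise, every point of $A_k$ is more than $R$ from all centers. In either case the cost is at least $V_k$, with equality only if $c$ is the average of $A_k$.

There are at least as many empty balls as balls with several centers. By the hypothesis on the $N_k$, the total cost exceeds $\sum_kV_k$ whenever some ball is empty. A minimizer thus has one center per ball, and the equality case identifies it. □

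**Theorem 3.** *Let $\beta=p/(6p+4)$.*

*(a) If Assumptions 1-3 hold with $r\ge110K^\beta R$, then the K-means server returns a point within $R$ of every mean with probability at least $1-2Ke^{-m/(2688M)}$.*

*(b) If $4R<r\le K^\beta R/7$, then for every $n\ge2$ there are fixed populations, satisfying Assumptions 1 and 2 with $\sigma=R$, on which the K-means server fails with probability tending to one as $m\to\infty$.*

**Remark 5.** *The threshold is of order $K^{1/10}$ radii on the line, $K^{1/8}$ in the plane and $K^{1/6}$ for $p\ge\log K$. It does not grow with $m$.*

**Remark 6.** *On the raw data all $N_k$ are equal, so Lemma 5 shows that the K-means objective succeeds once $r>8R$. For large $K$ there is therefore a range of separations in which replacing the data by the seeds makes this objective fail, and adding users does not repair it. Algorithm 1 is unaffected, because its grouping step ignores multiplicities.*

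*Proof of Theorem 3.* Let $N_k$ be the total number of seeds from population $k$. We use the identities $\gamma(1-2\beta)=2\beta$ and $\gamma/\beta=2+2\gamma$, together with $\beta\ge1/10$ and $\gamma\ge1/4$.

*(a)* Here $\kappa\le K^{1-2\beta}$, so $M\le K^{2\beta}$ and $r^2\ge12100MR^2$. The number of users covering $k$ is binomial. By Theorem 1 and the Chernoff bound,

$$\mathbb P\big(N_k\le m/(672M)\big)\le e^{-m/(2688M)}.$$

Next, $N_k\le m+Z_k$, where $Z_k$ counts the wasted seeds in population $k$ over all users. Before draw $t\ge2$ of a user, at least $K-t+1$ populations are uncovered, each with cost at least $nr^2/4$. A covered population has cost at most $4nR^2$. So the draw is wasted in $k$ with conditional probability at most $16R^2/(r^2(K-t+1))$. These bounds sum over $t$ to at most

$$\frac{16(1+\log K)}{12100K^{1/5}}\le\frac1{100}.$$

Successive conditioning gives $\mathbb Ee^{Z_k}\le e^{(e-1)m/100}$, whence $\mathbb P(N_k\ge2m)\le e^{-m/2}$. With the stated probability, all $N_k$ therefore lie between $m/(672M)$ and $2m$. In that case $8R^2\max_kN_k/\min_kN_k\le10752MR^2<r^2$, and Lemma 5 applies.

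*(b)* With $\sigma=R$ and $K\ge(7r/R)^{1/\beta}$, we have

$$M\ge7^{\gamma/\beta}(r/R)^2\ge129\,r^2/R^2>20.$$

Use the construction with populations 1 and 2 at $z_{1,0}$ and $z_{1,1}$, which are exactly $r$ apart. Fix a remote population, and let $N^\pm$ be the numbers of seeds at its two atoms.

By (4) and Lemma 3(i), we can fix a large $L$ such that $\pi_1\le30/M$ and a user seeds each of the two atoms with probability at least $1/3$. No user selects the same location twice, so $N_1$, $N^+$ and $N^-$ are binomial. Since $\frac94r^2\cdot\frac{30}M<0.53R^2<\frac23R^2$, the law of large numbers shows that

$$\tfrac94r^2N_1<2R^2\min\{N^+,N^-\}\tag{7}$$

with probability tending to one.

Suppose that (7) holds and the server succeeds. Then each mean $\mu_k$ has exactly one center $c_k$ at distance less than $r/2$. Every seed is served by the center of its own population, because core populations are point masses and $L$ is large. The seeds of the fixed remote population cost at least their scatter, which is

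$$\frac{4R^2N^+N^-}{N^++N^-}\ge2R^2\min\{N^+,N^-\}.$$

Move its center and $c_1$ onto its two atoms, and assign the seeds of population 1 to $c_2$. The remote population now costs nothing, population 1 costs at most $\frac94r^2N_1$, and no other cost increases. By (7), the total cost strictly decreases, contradicting optimality. □

## V. Conclusion

Among equally sized, well-separated populations, K-means++ can overlook a given one in all but a $\Theta(\kappa^{-p/(2p+2)})$ fraction of its runs, and no arrangement of the means is worse. This rate determines both the number of users that distributed seeding needs and the separation at which K-means can merge the seeds. Our analysis uses equal population sizes and bounded radii. Removing these assumptions, and finding the sharp joint dependence on $\kappa$ and $D$, remain open.
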